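# Logit Bias Alone Programs Random and Smoothed Transformers with Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

A logit bias adds one fixed vector to a language model's logits at every decoding step. Since it ignores the context, it appears able to change style but not reasoning. We show that it can install arbitrary computations. Take a constant-depth rotary transformer whose weights, including its untied embeddings, are all random and frozen. Suppose that its width is at least a large multiple of $\log S$, its rotary frequencies distinguish the relevant offsets, and its attention scores have scale at least $\sqrt{\log S}$. If the vocabulary size is a large enough polynomial in $S$, then with high probability every one-output Boolean circuit of size $S$ is computed, on all inputs, by greedy decoding under some logit bias. The same holds for arbitrary bounded weights after a Gaussian perturbation, provided that the model has that many untrained tokens, answers in untrained tokens, and has a first-layer head with a small score between a random token and itself. For a fixed linear-space, polynomial-time algorithm, a constant number of nonzero bias entries suffices. For sampling from random transformers at attention scale $\beta$, within a stated range of widths and logit scales, the required vocabulary size is $\exp\Theta(\log S+\beta^{-2}\log^2S)$. These are expressivity results: we construct the bias from the weights.

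## 1 Introduction

Many language models can be reached only through an inference API, and one of the few controls on offer is a logit bias. Cohen et al. [1] propose to learn this vector as a substitute for fine-tuning. They report modest accuracy gains and a large gap to LoRA. They attribute the gap to expressivity: a correction that is the same at every prefix, they argue, cannot express conditional rules or provide reasoning steps.

For a single decoding step this is right. Between two candidate tokens, a bias can only move a threshold on the logit difference that the model already computes. Over many steps, however, the bias decides which tokens are written, and those tokens decide what the frozen network computes next.

<p align="center"><i>Which computations can a fixed logit bias install in a frozen model?</i></p>

We show that, for random and smoothed transformers with enough untrained tokens, it can install every efficient computation. A token is a pair of vectors. Its output embedding determines when it is emitted, and its input embedding determines where the model looks next. A token can therefore act as an instruction. A large random vocabulary contains a mutually compatible copy of every instruction that a given program needs, and the bias switches those copies on. No weight is changed and nothing is added to the prompt.

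The difficulty is that selection gives very little control. In width $d$, choosing among $V$ random unit vectors buys a correlation of only about $\sqrt{\log V/d}$ with a desired direction. This signal must survive every other head and layer of the network, on exponentially many contexts at once.

**Contributions.** We prove three results for the architecture of Section 3.

First, one frozen model computes all circuits of size $S$ as the bias varies (Theorem 2). Under greedy decoding and the conditions in the abstract, the vocabulary is polynomial in $S$. At constant attention scale it is quasi-polynomial, and the required width is of order $\log^2S$.

Second, under the same conditions, a linear-space Turing machine needs a bias whose support depends only on the machine, and not on the input length or running time (Theorem 3).

Third, for sampling from random transformers of moderate width and logit scale, our vocabulary bound is optimal up to the constant in the exponent (Theorem 4 and Corollary 5). In that regime a polynomial vocabulary suffices exactly when the attention scale is $\Omega(\sqrt{\log S})$.

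## 2 Related work

**Logit-bias adaptation.** The guarantee in [1] applies when the optimal KL-regularized correction is nearly the same at all prefixes. We study large biases and make no such assumption.

**Programming frozen transformers.** Zhong and Andreas [2] show experimentally that random transformers solve algorithmic tasks once both embedding matrices are trained. In their setting, training only the output matrix is not enough. Lewandowski et al. [3] train an encoder and a decoder around a random model and verify that the result simulates a universal Lag system. Liu et al. [4] prove universality for fixed attention-only transformers with target-specific embedding layers. Soft prompts give universal approximation for designed [5] and random [6] transformers. These constructions choose the real vectors fed into the network. We choose none, since even the embeddings are given.

**Bias tuning and selection.** Williams et al. [7] prove that random networks are universal when their hidden biases are learned. Strong lottery-ticket theorems find a target network inside a random one by pruning [8]. We borrow the idea of selecting from random parts, but our selection happens after the last layer. Our selection procedure is rejection sampling from a random list, as used in communication complexity [9].

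**Chain of thought and attention scale.** Transformers with designed weights can simulate circuits one gate at a time [10] and Turing machines one step at a time [11]. Our two programs follow the gate-by-gate simulation and the classical circular-tape simulation [12]. Our lower bound builds on Hahn's sensitivity argument [13]. The scale $\sqrt{\log n}$ also marks the onset of concentrated attention at initialization [14].

## 3 Preliminaries

We write $y_{1:t}$ for the whole context, including the prompt, and $\ell_t\in\mathbb R^{\mathbb V}$ for the logits after it. Under a bias $\delta$, *sampling* draws $y_{t+1}$ from $\operatorname{softmax}(\ell_t+\delta)$, and *greedy decoding* takes the largest coordinate. Prompts have the form $x\#$, with $x\in\{0,1\}^n$ and a delimiter token $\#$. Norms are Euclidean or operator norms.

**Architecture.** Fix a constant $K\ge2$. RMS normalization is $\mathsf n(z)=z/\nu(z)$, where $\nu(z)=\sqrt{\|z\|^2+\varepsilon}$ and $K^{-2}\le\varepsilon\le1$. The model has width $d$ and $L\le K$ sublayers, each with at most $K$ units:

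$$
z_t^0=e_{y_t},\qquad z_t^l=z_t^{l-1}+O_l\phi_t^l,\qquad \phi_t^l=\Big(\sum_{s\le t}\alpha^{l,i}_{ts}\,\psi_{l,i}\big(\mathsf n(z_s^{l-1})\big)\Big)_i ,\qquad \ell_t(c)=\gamma\langle u_c,\mathsf n(z_t^L)\rangle .
$$

The vector $\phi^l_t$ has dimension at most $Kd$, and each $\alpha_t^{l,i}$ is a probability vector. One unit of the first sublayer is a rotary attention head [15], which we call the *reading head*. It has $\psi(z)=W^{\rm v}z$ and weights

$$
\alpha_{ts}\propto\exp\big(\beta\sqrt d\,\langle \mathsf n(e_{y_t}),W_{t-s}\,\mathsf n(e_{y_s})\rangle\big),\qquad W_\Delta=(W^{\rm q})^\top\Theta_\Delta W^{\rm k}.
$$

Here $W^{\rm q},W^{\rm k},W^{\rm v}$ are $k\times d$ matrices with $d/K\le k\le d$, and $\Theta_\Delta$ rotates the $i$-th coordinate pair by $\Delta\theta_i$. We call $\beta$ the *attention scale* and $\gamma$ the *logit scale*. Standard fan-in initialization makes both constant.

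For every other unit we assume only that $\psi_{l,i}$ is $K$-Lipschitz and bounded by $K$ on the unit ball. Its weights $\alpha^{l,i}$ may follow any rule. This covers softmax, hard and windowed attention. Taking $\alpha_{tt}=1$ gives a feed-forward block.

**Definition 1 (Smoothed transformer).** Fix $\sigma\in(0,1]$. Each of $O_l,W^{\rm q},W^{\rm k},W^{\rm v}$ is an arbitrary reference matrix of norm at most $K$, written with a bar, plus $\sigma$ times a matrix $G_l,G^{\rm q},G^{\rm k},G^{\rm v}$ with $\mathcal N(0,1/d)$ entries. The embeddings are

$$
e_a=\bar e_a+\sigma g_a/\sqrt d,\qquad u_a=\bar u_a+\sigma f_a,\qquad g_a,f_a\sim\mathcal N(0,I_d),\qquad\|\bar e_a\|\le K .
$$

All Gaussians are independent. A token is *untrained* if $\bar e_a=\bar u_a=0$. The model is a *random transformer* if $\sigma=1$ and all reference parameters vanish.

The prompt tokens $0,1,\#$ are arbitrary. Answers are written in two untrained tokens $\mathbf 0,\mathbf 1\neq\#$ that are fixed in advance. In a random transformer they may be the prompt bits themselves. The remaining untrained tokens are *spare*, and $V$ is their number.

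**Definition 2 (Resolving offsets).** The frequencies *resolve offsets below $J$* if $\frac2k\sum_i\cos(\Delta\theta_i)\le1-1/K$ for all integers $1\le\Delta<J$.

For a suitable $K$, this holds with high probability for independent frequencies drawn from a fixed density, once $k\ge C\log J$. It holds for the standard geometric frequencies once $k\ge CJ^{1/r}$, for any fixed $r$ (Appendix B).

**The scale parameter.** For $J\ge2$ and $\eta\le1/2$, set

$$
B=\max_{0\le\Delta<J}\frac{|\operatorname{tr}((\bar W^{\rm q})^\top\Theta_\Delta\bar W^{\rm k})|}{\sqrt d},\qquad
\lambda=B+\sqrt{\log(J/\eta)}+\frac{\log(J/\eta)}{\min(\beta,\gamma)} .
\tag{1}
$$

The *self-score* $B$ measures the average score that the reference head gives between a random token and a copy of itself. It is zero for a random transformer. For greedy decoding, read $\min(\beta,\gamma)$ as $\beta$.

## 4 Method

We first express the computation in a small instruction language. We then describe a distribution of embeddings under which the model executes the instructions. Finally we find tokens with that distribution among the spare ones.

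### 4.1 Look-back programs

A *look-back program* has a symbol set $\mathcal A$, made up of the *fixed symbols* $0,1,\#,\mathbf 0,\mathbf 1$ and some *work symbols*. Each work or answer symbol $a$ has an offset $\Delta(a)\ge1$, a set $R(a)\subseteq\mathcal A\setminus\{a\}$ of symbols that it can read, and two trigger sets $P(a),Q(a)\subseteq\mathcal A$.

Let $E$ be a set of work and answer symbols, called *enabled*. A *run* is a sequence $y_{1:N}$ that starts with $x\#$ and obeys two rules.

1. The symbol $y_{n+2}$ is the only $c\in E$ with $\#\in P(c)$.
2. For $n+2\le t<N$ and $a=y_t$, the symbol $b=y_{t-\Delta(a)}$ exists and lies in $R(a)$, and $y_{t+1}$ is the unique maximizer over $c\in E$ of

$$
2\cdot\mathbb 1\{a\in P(c)\}+\mathbb 1\{b\in Q(c)\}.
\tag{2}
$$

The program is *$(D,m)$-local* if its work symbols split into an ordered list of groups of size at most $D$ such that:

- For a work symbol $c$, each of $P(c),Q(c),R(c)$ has at most $D$ elements. These are fixed symbols or symbols from the same or an earlier group.
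- For an answer symbol $c$, the set $P(c)$ is empty, $Q(c)$ and $R(c)$ consist of work symbols, and $|Q(c)|\le m$. The sets $Q(\mathbf 0)$ and $Q(\mathbf 1)$ are disjoint.

### 4.2 The planted distribution

Write $\hat g_a=g_a/\sqrt d$ and $\nu_a=\sqrt{\|\bar e_a\|^2+\sigma^2+\varepsilon}$. Let $\iota$ include the reading head's coordinates into those of $\phi^1$, and let $v_0=\|W^{\rm v}\|_F^2/d$. Define

$$
\Pi_l=I-\sigma^{-1}G_l\bar O_l^\top,\qquad M^{\rm cur}=\sigma^{-1}\Pi_L\cdots\Pi_1,\qquad M^{\rm read}=(\sigma^2v_0)^{-1}\Pi_L\cdots\Pi_2\,G_1\iota W^{\rm v}.
$$

Lemma 7 shows that $M^{\rm cur}\hat g_a$ detects, in the final hidden state, whether the current token is $a$. Likewise $\nu_aM^{\rm read}\hat g_a$ detects whether the reading head is looking at $a$. To aim that head we use

$$
A_\Delta=\frac{d\,A_\Delta^\circ}{\operatorname{tr}(A_\Delta^{\circ\top}W_\Delta)},\qquad A^\circ_\Delta=(G^{\rm q})^\top\Theta_\Delta G^{\rm k}.
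$$

Order the symbols with the fixed ones first and then group by group. A *link* is a pair $(a,b)$ with $b\in R(a)$. It is *owned* by the later of its two symbols, which is always a work symbol. Each symbol owns at most $2D+2$ links.

Let $\kappa=C_1\lambda$ for a large constant $C_1$, and let $M=\sqrt{\sigma^2+\varepsilon}\,M^{\rm read}$. In the *planted distribution*, the matrices and the fixed symbols have their usual law. Work symbols have $g_a=g_a^0+\mu_a$ and $f_a=f_a^0+\mu_a'$, where $g_a^0,f_a^0$ are fresh standard Gaussians, $\mu_a=\mu_a^{\rm link}+\mu_a^{\rm ans}$, and

$$
\begin{aligned}
\mu_a^{\rm link}&=\kappa\sum_{(a,b)\text{ owned by }a}\nu_bA_{\Delta(a)}\hat g_b+\kappa\sum_{(b,a)\text{ owned by }a}\nu_aA_{\Delta(b)}^\top\hat g_b,\\
\mu_a^{\rm ans}&=\frac{\kappa}{\sqrt d}\sum_{c\in\{\mathbf 0,\mathbf 1\}:\ a\in Q(c)}M^\top f_c,\\
\mu_a'&=2\kappa\sum_{b\in P(a)}M^{\rm cur}\hat g_b+\kappa\sum_{b\in Q(a)}\nu_bM^{\rm read}\hat g_b .
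\end{aligned}
\tag{3}
$$

The first shift aims the reading head, and the third implements (2). The second handles the answer tokens. We cannot select their output embeddings, so we shift the symbols that trigger them instead.

We generate the groups in order. Within a group we generate all the $g_a$ before the $f_a$. Each shift then depends only on vectors already generated.

### 4.3 Selecting tokens

Let $\Lambda_i$ be the density of the planted law of group $i$ with respect to the standard Gaussian law, given the matrices, the fixed symbols and the earlier groups. Let $\Lambda_{\max}=e^{C\kappa^2}$.

> **Algorithm 1: Compiling a program into a logit bias**
>
> 1. Reserve for each group $r=\lceil\Lambda_{\max}\log(2J/\eta)\rceil$ tuples of spare tokens, each the size of the group and all disjoint.
> 2. For each group $i$ in order, scan its tuples. Accept each with probability $\min(1,\Lambda_i/\Lambda_{\max})$, and assign the first accepted tuple to the group's symbols.
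> 3. For an enabled set $E$, return $\delta=h\mathbb 1_E$, where $h=2\gamma\max_c\|u_c\|+\log(2J|\mathbb V|/\eta)$.

## 5 Theoretical Analysis

All proofs are in Appendix A. We say that a bias *produces* a completion if greedy decoding returns it or, under sampling, if it is returned with probability at least $1-\eta$.

### 5.1 Simulation

**Theorem 1 (Look-back programs).** There is a constant $C=C(K,\sigma,D)$ with the following property. Fix a $(D,m)$-local program with at most $J$ symbols and offsets below $J$. Consider a smoothed transformer whose frequencies resolve offsets below $J$ and for which

$$
V\ge e^{C\lambda^2},\qquad d\ge Cm^2\lambda^2 .
\tag{4}
$$

With probability at least $1-\eta$ over the weights, the work symbols can be assigned to spare tokens so that the following holds. For every enabled set $E$ and every run of length at most $J$, the bias $h\mathbb 1_E$ produces that run from its prompt.

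### 5.2 Circuits and Turing machines

**Theorem 2 (All circuits in one model).** Let $S\ge2$ and $n,m\le S$. There are $T\le J=S^{O(1)}$ such that the following holds for every smoothed transformer that resolves offsets below $J$ and satisfies (4), with $C=C(K,\sigma)$. With probability at least $1-\eta$ over the weights, every circuit $F:\{0,1\}^n\to\{0,1\}^m$ with at most $S$ binary gates has a bias $\delta_F$ that, for every $x$, produces from $x\#$ a completion of $T$ tokens whose last $m$ tokens spell $F(x)$.

Take greedy decoding, constant $\eta$, $\beta\ge\sqrt{\log S}$ and $B=O(\sqrt{\log S})$. Then (4) asks for $V\ge S^{O(1)}$ and $d\ge Cm^2\log S$. Any task whose answers have circuits of size $S$ is then solved with accuracy one, under every prompt distribution.

This includes the functions computed by fully fine-tuned models, since a finite-precision transformer of polynomial size, decoded greedily for polynomially many steps, has polynomial-size circuits. The price of using a bias is a polynomially larger vocabulary and scratchpad.

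**Theorem 3 (Biases of constant support).** Let $\mathcal M$ be a deterministic one-tape Turing machine that stays on its input cells and decides inputs of length $n$ within $T_0$ steps. There is $J=O_{\mathcal M}(nT_0)$ such that the following holds for every smoothed transformer that resolves offsets below $J$ and satisfies (4), with $m=1$ and $C=C(K,\sigma,\mathcal M)$. With probability at least $1-\eta$, some bias with $O_{\mathcal M}(1)$ nonzero entries produces, for every $x\in\{0,1\}^n$, a completion of at most $J$ tokens that ends at its first answer token. That token is $\mathcal M(x)$.

Such machines decide exactly the languages of deterministic linear space. The support bound is relevant because an API may cap the number of biased tokens.

**Trained answer tokens.** The proofs use the assumption that the answer tokens are untrained in two places, both marked. Theorems 1–3 therefore extend to trained answer tokens $c$ whenever $B$ is enlarged to bound two further quantities: $\sqrt d\,|\langle\bar e_c,W_\Delta\bar e_b\rangle|$ for fixed symbols $b$, and $|\langle\bar u_c,\mathsf n(z_t^L)\rangle|$ along the runs.

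### 5.3 The vocabulary cannot be much smaller

Call a random transformer *standard* if each unit is either feed-forward or a rotary head with scale $\beta$ and its own Gaussian query and key matrices.

**Theorem 4 (Insensitivity).** There is $c_0=c_0(K)>0$ such that the following holds for large $n$. Consider a standard random transformer with total sequence length $N$, and suppose that

$$
\log(|\mathbb V|N)\le d\le n^{c_0},\qquad\gamma\le n^{c_0},\qquad\log(|\mathbb V|N)\le c_0^2\beta^{-2}\log^2n .
$$

With probability at least $1-1/n$, for every $\delta\in\mathbb R^{\mathbb V}$ and all prompts $x\#,x'\#$ that differ in one bit, the two laws of the sampled completion are within $n^{-1/4}$ in total variation.

Below this vocabulary size, no bias can even make the model copy a specified input bit.

**Corollary 5 (Vocabulary threshold).** Take $S=n$, $m=1$, $\eta=1/10$, and $J$ as in Theorem 2. Consider standard random transformers that resolve offsets below $J$, with $\beta\le\gamma\le n^{c_0}$ and $C\lambda^2\le d\le n^{c_0}$. Call a model *universal* if each one-output circuit of size $n$ has a bias and a horizon $T\le J$ for which the last sampled token is correct with probability at least $2/3$ on every input. The least vocabulary size $V^\star$ at which the model is universal with probability at least $1/2$ satisfies

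$$
\log V^\star=\Theta\big(\log n+\beta^{-2}\log^2n\big).
$$

## 6 Discussion

**Where the conditional behavior comes from.** The frozen model already ranks its spare tokens differently in different contexts, although the rankings carry no meaning. The bias picks a subset on which they agree with a program. Context independence alone therefore cannot explain the gap to fine-tuning observed in [1]. An explanation must also involve a resource, such as vocabulary size, completion length, the KL budget or the learning algorithm.

**Why the other layers do not interfere.** A general layer can erase the residual stream. A smoothed layer cannot, because its noise writes a copy of the update into a fresh random subspace, and the matrix $\Pi_l$ uses that copy to undo the update. Attention only forms convex combinations, which do not increase Gaussian width. The reachable hidden states therefore behave like a small finite set, even though there are exponentially many contexts.

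## 7 Limitations

**Constants and architecture.** The constant $C$ grows quickly with the depth and with $1/\sigma$. Our bounds do not certify programmability at the vocabulary size of any deployed model. We assume untied embeddings and Lipschitz feed-forward maps, so gated blocks are covered only when they obey such a bound. The lower bound concerns sampling and does not cover greedy decoding.

**Expressivity and learning.** Algorithm 1 needs the weights and their split into reference and noise. We do not show how to find these biases from black-box rollouts. They also move the model far from its base distribution, and their scratchpads are not readable text.

## 8 Conclusion

In a random or smoothed transformer that meets our width, vocabulary and reading-head conditions, a fixed logit bias can install any circuit of a given size. For sampling from standard random models in the range of Corollary 5, the attention scale determines how large the vocabulary must be. It remains open whether a vocabulary of nearly linear size suffices, and whether such biases can be found through the API alone.

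## References

[1] O. I. Cohen, L. Shani, A. Rosenberg, A. Samanta, T. Wagner, Y. Efroni. Frustratingly simple black-box adaptation of language models via logit bias. arXiv:2607.22837, 2026.

[2] Z. Zhong, J. Andreas. Algorithmic capabilities of random transformers. NeurIPS, 2024.

[3] A. Lewandowski, M. C. Machado, D. Schuurmans. Universal computation is intrinsic to language model decoding. arXiv:2601.08061, 2026.

[4] J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

[5] A. Petrov, P. Torr, A. Bibi. Prompting a pretrained transformer can be a universal approximator. ICML, 2024.

[6] A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

[7] E. Williams et al. Expressivity of neural networks with random weights and learned biases. ICLR, 2025.

[8] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.

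[9] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Transactions on Information Theory, 2010.

[10] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.

[11] W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.

[12] T. Neary, D. Woods. P-completeness of cellular automaton Rule 110. ICALP, 2006.

[13] M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.

[14] A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv preprint, 2025.

[15] J. Su et al. RoFormer: enhanced transformer with rotary position embedding. Neurocomputing, 2024.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] L. Valiant. Universal circuits. STOC, 1976.

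## Appendix A: Proofs

We begin with Gaussian estimates and two lemmas, and then prove the results of Section 5 in order.

### A.1 Conventions and Gaussian estimates

Implicit constants depend on $K,\sigma,D$, but not on $C_1$. We choose $C_1$ after them and the constant in (4) last. In particular, (4) lets us assume

$$
m\kappa^2/\sqrt d\le\lambda/C_2
\tag{5}
$$

for a constant $C_2$ as large as we like.

An estimate is *likely* if, for any fixed $C_0$, its failure probability can be made at most $e^{-C_0\lambda^2}$ by enlarging constants. We use $O(J^3)$ likely estimates. Since $\lambda^2\ge\log(J/\eta)$, they hold together with probability at least $1-\eta/2$.

A set $X$ is *small* if its vectors have norm $O(1)$ and $\mathbb E\sup_{z\in X}|\langle g,z\rangle|=O(\lambda)$ for a standard Gaussian $g$. We use three standard facts [16].

- **(G1)** A set of $e^{O(\lambda^2)}$ vectors of norm $O(1)$ is small. Convex hulls of small sets are small, as are sums and products of $O(1)$ small sets. By the Sudakov–Fernique inequality, so is the image of a small set under an $O(1)$-Lipschitz map with values of norm $O(1)$.
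- **(G2)** Let $X$ be small, and let $\zeta$ be a centered Gaussian vector, independent of $X$, with covariance at most $s^2I$. By Gaussian comparison and concentration, likely $\sup_{z\in X}|\langle\zeta,z\rangle|=O(s\lambda)$.
- **(G3)** Let $g,g'\in\mathbb R^d$ be independent standard Gaussians, and let $A$ be independent of them with $\|A\|=O(1)$. By the Hanson–Wright inequality and $\lambda\le\sqrt d$, likely $\langle g,Ag'\rangle=O(\lambda\sqrt d)$ and $\langle g,Ag\rangle=\operatorname{tr}A+O(\lambda\sqrt d)$. Likely also $\|g\|\le2\sqrt d$, and all the matrices $G$ have norm $O(1)$.

Given embeddings $e=(e_a)_{a\in\mathcal A}$, let $Z^l(e)$ be the set of all values of $z_t^l$. Here the token sequence ranges over strings in $\mathcal A$, and the weights $\alpha$ of *every* unit, including the reading head, range over arbitrary probability vectors. Define $\Phi^l(e)$ in the same way from $\phi_t^l$. Then

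$$
\Phi^l\subseteq\prod_i\operatorname{conv}\psi_{l,i}\big(\mathsf n(Z^{l-1})\big),\qquad Z^l\subseteq Z^{l-1}+O_l\Phi^l .
$$

By (G1) and induction, all these sets are small whenever the embeddings and matrices have norm $O(1)$.

### A.2 The reading head

**Lemma 6.** Let $\chi(\Delta,\Delta')=\operatorname{tr}(A_\Delta^\top W_{\Delta'})/d$, so that $\chi(\Delta,\Delta)=1$. Likely $v_0=\Omega(1)$, and for all $0\le\Delta,\Delta'<J$,

$$
\|A_\Delta\|=O(1),\qquad\operatorname{tr}(A_\Delta W_{\Delta'})=O(\lambda),\qquad\operatorname{tr}W_\Delta=O(\lambda\sqrt d),
$$

with $\chi(\Delta,\Delta')\le1-\frac1{2K}$ whenever $\Delta\ne\Delta'$.

*Proof.* Each of the $k\times d$ noise matrices satisfies $\mathbb E\,GG^\top=I_k$. Expanding in their entries gives

$$
\mathbb E\operatorname{tr}(A_\Delta^{\circ\top}W_{\Delta'})=\sigma^2\operatorname{tr}(\Theta_\Delta^\top\Theta_{\Delta'}),\qquad
\mathbb E\operatorname{tr}(A^\circ_\Delta W_{\Delta'})=\frac{\sigma^2}d\operatorname{tr}(\Theta_\Delta^\top\Theta_{\Delta'}).
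$$

Also $|\mathbb E\operatorname{tr}W_\Delta|\le B\sqrt d$ and $\mathbb E\|W^{\rm v}\|_F^2\ge\sigma^2k$.

View each of these four random quantities as a function of the standard Gaussian entries of the matrices $\sqrt d\,G$. The norm of its gradient is bounded by a fixed polynomial in the operator norms of the $G$'s. By the Gaussian Poincaré inequality its variance is $O(1)$. It is also $O(1)$-Lipschitz on the convex set where those norms are at most $3$, which has probability $1-e^{-\Omega(d)}$. Applying Gaussian concentration to a Lipschitz extension shows that each quantity is likely within $O(\lambda)$ of its mean.

Finally, $\operatorname{tr}(\Theta_\Delta^\top\Theta_{\Delta'})$ equals $k$ if $\Delta=\Delta'$, and is at most $(1-1/K)k$ otherwise. The claims follow because $k\ge d/K$ is much larger than $\lambda$. ∎

### A.3 Linear readouts survive smoothed layers

**Lemma 7.** Suppose that the $g_a$, $a\in\mathcal A$, are independent standard Gaussians, independent of the matrices. Likely, for all $a$, all token sequences over $\mathcal A$ and all choices of the weights $\alpha$,

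$$
\begin{aligned}
\langle M^{\rm cur}\hat g_a,z_t^L\rangle&=\mathbb 1\{y_t=a\}+O(\lambda/\sqrt d),\\
\langle\nu_aM^{\rm read}\hat g_a,z_t^L\rangle&=\textstyle\sum_{s:\,y_s=a}\alpha_{ts}+O(\lambda/\sqrt d),
\end{aligned}
\tag{6}
$$

where $\alpha_{ts}$ are the weights of the reading head.

*Proof.* Consider one sublayer $z'=z+(\bar O+\sigma G)\phi$. The vectors $z$ and $\phi$ range over small sets that are independent of $G$. Let $\xi,\omega$ have norm $O(1)$ and be independent of $G$. Put $\zeta=\omega-\bar O^\top\xi$ and $\xi'=\xi+\sigma^{-1}G\zeta$. Expanding,

$$
\langle\xi',z'\rangle=\langle\xi,z\rangle+\langle\omega,\phi\rangle+\sigma\langle G^\top\xi,\phi\rangle+\sigma^{-1}\langle G\zeta,z+\bar O\phi\rangle+\langle(G^\top G-I)\zeta,\phi\rangle .
$$

By (G2), the third and fourth terms are uniformly $O(\lambda/\sqrt d)$. For the fifth, the component of $(G^\top G-I)\zeta$ along $\zeta$ has norm $O(\lambda/\sqrt d)$ by (G3). Given $G\zeta$, the orthogonal component is centered Gaussian with covariance at most $\|G\zeta\|^2I/d$, so (G2) applies to it. Hence, likely and uniformly in $z,\phi$,

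$$
\langle\xi',z'\rangle=\langle\xi,z\rangle+\langle\omega,\phi\rangle+O(\lambda/\sqrt d).
\tag{7}
$$

By (G2) and (G3), the following hold for all $a,b$, each up to an error $O(\lambda/\sqrt d)$:

$$
\langle\hat g_a,e_b\rangle=\sigma\mathbb 1\{a=b\},\qquad\langle W^{\rm v}\hat g_a,W^{\rm v}e_b\rangle=\sigma v_0\mathbb 1\{a=b\},\qquad\nu(e_b)=\nu_b .
$$

For the first line of (6), start from $\xi=\hat g_a/\sigma$ and apply (7) with $\omega=0$ in every sublayer. For the second, use $\xi=0$ and $\omega=\nu_a(\sigma v_0)^{-1}\iota W^{\rm v}\hat g_a$ in the first sublayer, and $\omega=0$ afterwards. ∎

### A.4 Look-back programs (Theorem 1)

Steps 1–4 take place under the planted distribution. For fixed symbols, set $g_a^0=g_a$ and $\mu_a=0$. Let $e_a^0=\bar e_a+\sigma\hat g_a^0$.

*Step 1: The shifts barely move the states.* Each shift in (3) has $O(1)$ summands. By induction along the order, $\|\mu_a\|=O(\kappa)$ and $\|\hat g_a\|\le2+O(\kappa/\sqrt d)\le3$. It follows that $\|\mu'_a\|=O(\kappa)$, and that $\hat g_a-\hat g_a^0$ and $e_a-e_a^0$ have norm $O(\kappa/\sqrt d)$.

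With all weights $\alpha$ held fixed, $z_t^L$ changes by at most a constant times the largest change in an embedding. Lemma 7 applies to the $g_a^0$ and covers all choices of $\alpha$. So (6) holds for the planted embeddings, for all $\alpha$, with error $O(\kappa/\sqrt d)$.

*Step 2: The head reads the intended position.* We claim that for every work or answer symbol $a$, every $b\in\mathcal A$ and every $0\le\Delta<J$,

$$
\sqrt d\,\langle e_a,W_\Delta e_b\rangle=\sigma^2\kappa\,\nu_b\,\chi(\Delta(a),\Delta)\,\mathbb 1\{b\in R(a)\}+O(\lambda).
\tag{8}
$$

The left side equals

$$
\sqrt d\,\langle e_a^0,W_\Delta e_b^0\rangle+\sigma\langle\mu_a,W_\Delta e_b^0\rangle+\sigma\langle e_a^0,W_\Delta\mu_b\rangle+\sigma^2\langle\mu_a,W_\Delta\mu_b\rangle/\sqrt d .
$$

The last term is $O(\lambda)$ by (5). The first is $O(\lambda)$ by (G2), (G3) and the bound on $\operatorname{tr}W_\Delta$. *Here we use $\bar e_a=0$ for answer tokens.*

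In the two middle terms, replace each $\hat g$ inside a shift by $\hat g^0$. This costs $O(\kappa^2/\sqrt d)=O(\lambda)$. The parts coming from $\mu^{\rm ans}$ are $O(\kappa\lambda/\sqrt d)$, because $f_{\mathbf 0},f_{\mathbf 1}$ are independent of the matrices and of the $g^0$'s.

By (G2) and (G3), each remaining summand is $O(\kappa\lambda/\sqrt d)$, plus a trace term if the same Gaussian vector appears on both sides. That happens only for a link between $a$ and $b$. Whichever symbol owns it, the link $(a,b)$ contributes $\sigma^2\kappa\nu_b\chi(\Delta(a),\Delta)$. The link $(b,a)$ contributes $\sigma^2\kappa\nu_a\operatorname{tr}(A_{\Delta(b)}W_\Delta)/d$, which is $O(\lambda)$ by Lemma 6. This proves (8).

Since $\nu(e_b)=\nu_b+O(\kappa/\sqrt d)$, the attention score from $a$ to $b$ at offset $\Delta$ is

$$
\frac\beta{\nu(e_a)}\Big(\sigma^2\kappa\,\chi(\Delta(a),\Delta)\,\mathbb 1\{b\in R(a)\}+O(\lambda)\Big).
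$$

Suppose that $y_t=a$ and $y_{t-\Delta(a)}\in R(a)$. For large $C_1$, Lemma 6 shows that position $t-\Delta(a)$ leads all others by $\Omega(\beta\kappa)$. As $\beta\kappa\ge C_1\log(J/\eta)$, we get

$$
\alpha_{t,\,t-\Delta(a)}\ge0.99 .
\tag{9}
$$

*Step 3: The logits implement the rule.* Let $\operatorname{sc}_t(c)=2\cdot\mathbb 1\{y_t\in P(c)\}+\sum_{s:\,y_s\in Q(c)}\alpha_{ts}$. We claim that for every work or answer symbol $c$, all token sequences over $\mathcal A$ and all weights $\alpha$,

$$
\langle f_c,z_t^L\rangle=\kappa\operatorname{sc}_t(c)+O(\lambda).
\tag{10}
$$

If $c$ is a work symbol, then $f_c^0$ is independent of the small set $Z^L(e)$ and contributes $O(\lambda)$ by (G2). By Step 1, the shift $\mu_c'$ contributes $\kappa\operatorname{sc}_t(c)+O(\kappa^2/\sqrt d)$.

If $c$ is an answer symbol, then $f_c$ is not independent of $Z^L(e)$. Condition on the matrices and on all the $g_a$, which determines $Z^L(e)$. Since $Q(\mathbf 0)$ and $Q(\mathbf 1)$ are disjoint, the conditional density of $f_c$ is proportional to

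$$
\exp\Big(-\tfrac12\|f\|^2-\tfrac12\sum_{b\in Q(c)}\big\|g_b-\mu_b^{\rm link}-\tfrac\kappa{\sqrt d}M^\top f\big\|^2\Big).
$$

This is a Gaussian with covariance $\Sigma=(I+|Q(c)|\kappa^2MM^\top/d)^{-1}\preceq I$. Its mean is

$$
\frac\kappa{\sqrt d}\,\Sigma M\sum_{b\in Q(c)}(g_b-\mu_b^{\rm link})=\kappa\sum_{b\in Q(c)}M\hat g_b+\mathrm{err},\qquad\|\mathrm{err}\|=O\Big(\frac{m\kappa^2}{\sqrt d}+\frac{m^2\kappa^3}d\Big).
$$

By (5), $\|\mathrm{err}\|=O(\lambda)$. For a work symbol $b$ we have $M=\nu_bM^{\rm read}$. So by Step 1 the main term contributes $\kappa\operatorname{sc}_t(c)+O(m\kappa^2/\sqrt d)$. The centered part of $f_c$ contributes $O(\lambda)$ by (G2), applied conditionally. This proves (10).

*Step 4: Decoding follows the run.* By (10),

$$
\ell_t(c)=\frac{\gamma\sigma}{\nu(z_t^L)}\big(\kappa\operatorname{sc}_t(c)+O(\lambda)\big),\qquad\nu(z_t^L)=\Theta(1).
$$

*Here we use $\bar u_c=0$ for answer tokens.* Suppose that the context is a proper prefix of a run. At $t=n+1$, the correct symbol has $\operatorname{sc}_t\ge2$ and every other enabled symbol has $\operatorname{sc}_t\le1$. At later times, (9) shows that $\operatorname{sc}_t$ is within $0.01$ of the integer score (2). In both cases, for large $C_1$, the correct symbol leads all other enabled symbols by $\Omega(\gamma\kappa)$ in logit.

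By the choice of $h$, it also leads every token outside $E$ by at least $\log(2J|\mathbb V|/\eta)$ after biasing. Greedy decoding therefore follows the run. Sampling leaves it with probability at most $J^2e^{-\Omega(\gamma\kappa)}+\eta/2\le\eta$.

*Step 5: Transfer to the actual vocabulary.* Under the planted law, $\log\Lambda_i$ is a sum of at most $2D$ terms $\langle\mu,g^0\rangle+\|\mu\|^2/2$. In each term, $\mu$ is a shift and $g^0$ is the fresh Gaussian added to it, so the two are independent. Hence likely $\log\Lambda_i=O(\kappa^2)$, which fixes the constant in $\Lambda_{\max}$.

Let $\mathcal G$ be the event that all our likely estimates hold, including $\Lambda_i\le\Lambda_{\max}$ for every $i$. It is determined by the matrices and the embeddings of the symbols, and has planted probability at least $1-\eta/2$.

Now run Algorithm 1 on the actual model. Given everything before group $i$, its tuples are independent standard Gaussians. Each is accepted with some probability $p\le1/\Lambda_{\max}$. On $\{\Lambda_i\le\Lambda_{\max}\}$, the first accepted tuple therefore has sub-probability density

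$$
\frac{\Lambda_i}{\Lambda_{\max}}\sum_{j=0}^{r-1}(1-p)^j\ \ge\ \Lambda_i\big(1-(1-1/\Lambda_{\max})^r\big)\ \ge\ \Lambda_i\Big(1-\frac\eta{2J}\Big).
$$

Multiply over the at most $J$ groups and integrate over $\mathcal G$. The algorithm finds an assignment in $\mathcal G$ with probability at least $(1-\eta/2)^2\ge1-\eta$. It uses at most $Jr\le e^{C\lambda^2}$ spare tokens. ∎

### A.5 Circuits (Theorem 2)

There is a circuit $U(x,p)$ of $S^{O(1)}$ NAND gates such that every $F$ of size at most $S$ equals $U(\cdot,p)$ for some bit string $p$ of length $S^{O(1)}$ [17]. We write one program for $U$, in which the enabled set chooses $p$.

Each scratch position $t\ge n+2$ has its own group $Y_t=\{[t,0],[t,1]\}$. For $t\le n$, let $[t,v]$ be the prompt bit $v$ and let $Y_t=\{0,1\}$. Let $Y_{n+1}=\{\#\}$. A scratch position has one of three types, where $j<t-1$:

| Type | $P([t,0])$ | $Q([t,0])$ | $P([t,1])$ | $Q([t,1])$ |
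|---|---|---|---|---|
| free | $Y_{t-1}$ | $\emptyset$ | $Y_{t-1}$ | $\emptyset$ |
| copy of $j$ | $Y_{t-1}$ | $\{[j,0]\}$ | $Y_{t-1}$ | $\{[j,1]\}$ |
| NAND of $t-1$ and $j$ | $\{[t-1,1]\}$ | $\{[j,1]\}$ | $Y_{t-1}$ | $\{[j,0]\}$ |

Before a copy or NAND position, the symbols of $Y_{t-1}$ have offset $t-1-j$ and read set $Y_j$. Work symbols before a free position point to $\#$ and have read set $\{\#\}$. We enable one symbol at each free position, both symbols at other positions, and both answer tokens.

At each scratch position $t$, some enabled symbol of $Y_t$ scores at least $2$ in (2), and symbols outside $Y_t$ score at most $1$. At a copy position, the right symbol scores $3$ and the other scores $2$. At a NAND position, the inputs $00,01,10,11$ give $([t,0],[t,1])$ the scores $(0,3),(1,2),(2,3),(3,2)$. Each type therefore computes what its name says.

The program first writes $p$ in free positions. It then evaluates each gate of $U$ with a dummy free position, a copy of one operand, and a NAND with the other. After another dummy position $t_0$, it copies the $m$ outputs to positions $t_0+1,\dots,t_0+m$. It ends with a dummy position whose symbols have offset $m$ and read set $Y_{t_0+1}$.

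Both answer tokens have offset $m$ and read set $\bigcup_{i=1}^mY_{t_0+i}$. The answer token for the bit $v$ has $Q=\{[t_0+i,v]:1\le i\le m\}$. At time $t_0+m+i$, for $1\le i\le m$, the current symbol reads the $i$-th output. The matching answer token scores $1$ and all other symbols score $0$. The run thus ends with $U(x,p)$.

This program is $(2,m)$-local, has size $S^{O(1)}$, and does not depend on $F$. Theorem 1 covers all its enabled sets at once. ∎

### A.6 Turing machines (Theorem 3)

By the circular-tape simulation [12], $\mathcal M$ is simulated by a finite-state transducer that repeatedly sweeps the circular tape $x\#{\triangleright}$ and rewrites one cell per step. Within $O(T_0)$ sweeps it enters one of two halting states, labelled $0$ and $1$. We may assume that the last cell, and no other, keeps a permanent mark, and that the state records the parity of the number of completed sweeps.

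The work symbols are $\triangleright$, $\mathrm{halt}_0$, $\mathrm{halt}_1$, $\mathrm{end}$, and all pairs $(q,w)$ of a nonhalting state and a letter. A pair *exports* the new state and the new letter given by its transition. The symbol $\triangleright$ exports the initial state and the letter $\triangleright$. Prompt symbols export themselves as letters. The nonempty trigger sets are:

- $P(\triangleright)=\{\#\}$.
- $P((q,w))$ consists of the symbols that export state $q$, and $Q((q,w))$ of those that export letter $w$.
- $P(\mathrm{halt}_v)$ consists of the symbols that export halting state $v$.
- $P(\mathrm{end})=\{\mathrm{halt}_0,\mathrm{halt}_1\}$, and the answer token for $v$ has $Q=\{\mathrm{halt}_v\}$.

Every work symbol $a$ has $R(a)=\mathcal A\setminus\{a\}$ and offset $n+1$, except that $\mathrm{end}$ has offset $1$. Answer tokens have empty read sets. All work and answer symbols are enabled.

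The tape has $n+2$ cells, so position $t-(n+1)$ holds the last visit to the cell processed at time $t+1$. The symbol there differs from $y_t$. If both are pairs, then either their sweep parities differ or exactly one of them carries the mark.

Until the transducer halts, the correct pair scores $3$ and all other symbols score at most $2$. Then $\mathrm{halt}_v$, $\mathrm{end}$ and the answer token win in turn, with scores $2$, $2$ and $1$. All work symbols form one group of size $O_{\mathcal M}(1)$, so Theorem 1 applies with $m=1$. ∎

### A.7 Insensitivity (Theorem 4)

Let $\lambda_0^2=\log(|\mathbb V|N)$. We use Appendix A.1 with $\mathcal A=\mathbb V$ and with $\lambda_0$ in place of $\lambda$. Since $\lambda_0^2\le d$, likely all matrices and input embeddings have norm $O(1)$, and $\|u_c\|=O(\sqrt d)$ for all $c$. The sets $X=\mathsf n(Z^{l-1})$ are then small. They are independent of all query and key matrices, because their definition allows arbitrary weights $\alpha$.

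Chevet's inequality [16] bounds the expected supremum of $\langle Hz,z'\rangle$ over $z\in X$ and $z'\in X'$, for a standard Gaussian matrix $H$. The bound is a constant times the sum of the Gaussian width of each set multiplied by the radius of the other. Apply it with $H=\sqrt d\,W^{\rm q}$ and $X'=\Theta_\Delta W^{\rm k}X$. Gaussian concentration and a union bound over heads and offsets show that every attention score is $O(\beta\lambda_0)$ in absolute value. All these bounds hold together with probability at least $1-1/n$. Every head's attention weights at time $t$ are then at most $\Gamma/t$, where $\Gamma=e^{O(\beta\lambda_0)}=n^{O(c_0)}$.

Take two token sequences that differ only at a position $j\le n$. Let $\rho_t^l$ be the distance between their states $z_t^l$. Then $\rho_t^l=0$ for $t<j$, $\rho_j^l=O(1)$, and $\rho_t^0=0$ for $t>j$.

In sublayer $l$, the two scores from $t$ to $s$ differ by $b_s=O(\beta\sqrt d)(\rho_t^{l-1}+\rho_s^{l-1})$. Along the segment between the two score vectors, the weights remain at most $\Gamma/t$, and their derivative has $\ell_1$ norm at most $2\sum_s\alpha_{ts}|b_s|$. Adding the change in the values gives

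$$
\rho_t^l\le O(1+\beta\sqrt d)\Big(\rho_t^{l-1}+\frac\Gamma t\sum_{s\le t}\rho_s^{l-1}\Big).
$$

By induction on $l$, for every $t>j$,

$$
\rho_t^L\le\big(O(1+\beta\sqrt d)\,\Gamma\log N\big)^L/t=n^{O(c_0)}/t .
$$

Here we used $\beta\le\log n$ and $\log N\le d\le n^{c_0}$. For small $c_0$, the two logit vectors therefore differ in each coordinate by at most $O(\gamma\sqrt d)\rho_t^L\le n^{1/4}/t$. Adding $\delta$ to both does not change their difference.

By Hoeffding's lemma, the KL divergence between the two next-token laws is at most $n^{1/2}/(2t^2)$. By the chain rule, the divergence between the completion laws is at most $\frac12n^{1/2}\sum_{t>n}t^{-2}\le\frac12n^{-1/2}$. Pinsker's inequality finishes the proof. ∎

### A.8 Vocabulary threshold (Corollary 5)

Here $\lambda^2=\Theta(\log n+\beta^{-2}\log^2n)$, so Theorem 2 gives the upper bound.

For the lower bound, we first show that $V^\star=\Omega(n/\log n)$. We may assume that $|\mathbb V|\le n$. Then, with probability $1-o(1)$, all logits are bounded in absolute value by some $\ell_{\max}=n^{O(1)}$.

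Given a bias, shift its largest entry to $0$. Raise all entries below $-2\ell_{\max}-\log(100J|\mathbb V|)$ to that value, and then round to multiples of $1/(100J)$. The raising and the rounding each move every next-token law by at most $1/(100J)$ in total variation. The correct answer therefore keeps probability above $1/2$, so the rounded bias and the horizon determine the function computed.

There are $n^{O(|\mathbb V|)}$ such pairs. Circuits of size $n$ compute at least $2^n-1$ functions, namely the nonempty conjunctions of inputs. Hence $V^\star=\Omega(n/\log n)$.

It follows that $\log V^\star=\Omega(\log n)$ and $\log(V^\star N)=O(\log V^\star)$, where $N=n+1+J$. If $\log(V^\star N)>d$, we are done, because $d\ge\lambda^2$. Otherwise Theorem 4, applied to the function $x\mapsto x_1$, forces $\log(V^\star N)>c_0^2\beta^{-2}\log^2n$. ∎

## Appendix B: Frequencies that resolve offsets

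**Independent frequencies.** If $\theta$ has a density, then $\mathbb E\cos(\Delta\theta)<1$ for each $\Delta\ge1$, and this mean tends to $0$ by the Riemann–Lebesgue lemma. Its supremum over $\Delta\ge1$ is therefore below $1$. Hoeffding's inequality and a union bound give Definition 2 with probability $1-Je^{-\Omega(k)}$.

**Geometric frequencies.** Let $\theta_i=\vartheta^i$ for $0\le i<k/2$, where $\vartheta=b^{-2/k}$ and $b>1$ is fixed. Fix an integer $r\ge1$ and suppose that $k\ge CJ^{1/r}$. Constants here depend on $b$ and $r$.

For $1\le\Delta<J$, let $j$ be the largest positive integer with $j\le k/(4r)$ and $\Delta(1-\vartheta^j)^r\le1$. It exists because $1-\vartheta\le2\log b/k$. We have $\Delta(1-\vartheta^j)^r=\Omega(1)$. This is immediate if $j=\lfloor k/(4r)\rfloor$, and otherwise follows from $1-\vartheta^{j+1}\le2(1-\vartheta^j)$.

For each $i<k/4$, consider the angles $\Delta\theta_i,\Delta\theta_{i+j},\dots,\Delta\theta_{i+rj}$. Their $r$-th finite difference has absolute value $\Delta\vartheta^i(1-\vartheta^j)^r$, which lies between a positive constant and $1$. This difference is an integer combination of the angles with total absolute weight $2^r$. One of the angles is therefore at distance $\Omega(1)$ from $2\pi\mathbb Z$.

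Each angle appears for at most $r+1$ values of $i$. Thus $\Omega(k)$ of the cosines are at most $1-\Omega(1)$, which gives Definition 2.
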